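# Nyström-optimal passive sampling has factorial worst-case sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to choose $s$ inputs to label in a reproducing kernel Hilbert space is to minimize the trace of the difference between the kernel matrix and its Nyström approximation. This paper determines what the exact minimizer guarantees for noiseless samples. Over all unit-diagonal kernel matrices and all functions of unit norm, its largest mean absolute error is $(1+o(1))\sqrt{\ln\ln s/\ln s}$. More precisely, for integers $n\ge32$, every budget $s\ge(n+4)!$ guarantees error at most $1/\sqrt n$, and no budget $s\le(n-4)!$ does. Uniform random sampling attains this error in expectation with $4n$ labels. The lower bound holds for every reconstruction method, with a kernel matrix that depends on $s$. Weaker logarithmic lower bounds are proved for the Gaussian kernel in high dimension and for polynomially conditioned interpolation matrices.

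*Keywords:* Passive sampling; Nyström approximation; Reproducing kernel Hilbert space; Effective dimension; Lower bound

## 1. Introduction

Passive sampling selects a training set before any label is seen. In a reproducing kernel Hilbert space (RKHS), a common approach is to bound the reconstruction error by a function of the kernel matrix and then minimize the bound. Giménez-Febrer, Pagès-Zamora and Santamaría [1] bound the absolute error of noiseless reconstruction through $\operatorname{Tr}(\mathbf K-\mathbf T)$, where $\mathbf T$ is the Nyström approximation built from the sampled columns of $\mathbf K$. They conclude that the best Nyström approximation gives the best training set, and go on to propose leverage score sampling for noisy labels. The same trace is the integrated variance criterion of experimental design [2,3] and the objective of nuclear-score column selection [4].

Strong worst-case guarantees are known for other rules. For a unit-diagonal kernel, suitably chosen points give root mean square error $O(s^{-1/2})$ [5]. Leverage score sampling controls the spectral norm of $\mathbf K-\mathbf T$ [6,7]. Randomly pivoted Cholesky attains optimal algebraic rates up to logarithms [8], and determinant maximization satisfies a sharp bound in the uniform norm [9].

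The closest lower bounds for the trace criterion [10–12] give matrices on which *every* subset has a large trace error relative to the best low-rank approximation. The criterion is also known to lack diminishing returns [13]. To my knowledge, the worst-case reconstruction error of its minimizer has not been determined. The trace bound itself gives no uniform convergence, since the normalized trace error can be close to one at any budget.

This paper shows that, for unit-diagonal kernels, the minimizer does converge uniformly, but that its worst-case squared error is essentially the reciprocal of the inverse factorial of $s$. For example, no budget up to $96!\approx10^{150}$ guarantees mean absolute error $0.1$ on the unit ball, whereas 400 uniformly drawn labels achieve it in expectation. The result concerns the optimality criterion of [1]. It is not a lower bound for the leverage score sampler of that paper.

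Section 2 states the main theorem, and Sections 3 and 4 prove its upper and lower bounds. Section 5 treats the Gaussian kernel, conditioning and greedy selection. Section 6 concludes.

**Notation.** Vectors and matrices are bold, and sets are calligraphic. The submatrix with rows $\mathcal S$ and columns $\mathcal J$ is $\mathbf K_{\mathcal S\mathcal J}$, and $\mathbf e_i$ is a standard basis vector. Matrix norms are spectral, and $\preceq$ is the positive semidefinite order. The harmonic numbers are $H_k=\sum_{j=1}^k1/j$.

## 2. Nyström-optimal sampling and reconstruction in RKHSs

Let $\mathcal X$ have $N>s$ elements, and let $\kappa$ be a positive semidefinite kernel on $\mathcal X$ with matrix $\mathbf K$ and RKHS $\mathcal H$. Throughout, $\kappa(x,x)=1$. This holds for the Gaussian and correlation kernels used in [1].

For a design $\mathcal S\subseteq\mathcal X$, let $\mathcal P_{\mathcal S}$ be the orthogonal projector onto $\operatorname{span}\{\kappa(\cdot,x):x\in\mathcal S\}$. Define

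$$\mathbf T_{\mathcal S}=\mathbf K_{\mathcal X\mathcal S}\mathbf K_{\mathcal S\mathcal S}^\dagger\mathbf K_{\mathcal S\mathcal X},\qquad \mathbf R_{\mathcal S}=\frac{\mathbf K-\mathbf T_{\mathcal S}}N,\qquad t(\mathcal S)=\operatorname{Tr}\mathbf R_{\mathcal S},$$

$$E_p(\mathcal S)=\sup_{\|f\|_{\mathcal H}\le1}\Big(\frac1N\sum_{x\in\mathcal X}|f(x)-\mathcal P_{\mathcal S}f(x)|^p\Big)^{1/p},\qquad p=1,2 .$$

The supremum is attained by some $f$ vanishing on $\mathcal S$. Since $f$ and $-f$ have the same labels, no reconstruction from $\mathcal S$ has a smaller worst-case error. This includes kernel ridge regression with any regularization parameter.

The matrix $\mathbf K-\mathbf T_{\mathcal S}$ is the Gram matrix of the functions $\kappa(\cdot,x)-\mathcal P_{\mathcal S}\kappa(\cdot,x)$. Hence

$$E_1(\mathcal S)^2\le E_2(\mathcal S)^2=\|\mathbf R_{\mathcal S}\|\le t(\mathcal S)\le1. \tag{1}$$

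This is the trace bound of [1, Theorem 1], with the square root that homogeneity requires. Both forms have the same minimizers. The Gram representation also gives two standard facts:

* If $\mathcal S'\subseteq\mathcal S$, then $\mathbf 0\preceq\mathbf R_{\mathcal S'}-\mathbf R_{\mathcal S}\preceq\mathbf T_{\mathcal S}/N$, and the difference has rank at most $|\mathcal S\setminus\mathcal S'|$.
* $\mathbf R_{\mathcal S\cup\mathcal J}$ is the residual of the Nyström approximation of $\mathbf R_{\mathcal S}$ from the columns $\mathcal J$.

As a benchmark, let $\mathcal S$ consist of $s$ independent uniform draws $x_i$. For $f$ vanishing on $\mathcal S$, the mean of $|f|$ equals the difference between its population and sample means. Symmetrization and contraction [14], with independent random signs $\epsilon_i$, give the standard estimate

$$\mathbb E\,E_1(\mathcal S)\le\frac2s\,\mathbb E\Big\|\sum_{i=1}^s\epsilon_i\kappa(\cdot,x_i)\Big\|_{\mathcal H}\le\frac2{\sqrt s}. \tag{2}$$

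**Nyström-optimal design.** A design of size $s$ is *$q$-optimal* if no replacement of at most $q$ of its points decreases $t$. It is *Nyström-optimal* if it is $s$-optimal, that is, a global minimizer.

**Theorem 1.** *Let $n\ge32$ and $1\le q\le s$ be integers.*

*(i) If $q\ge(n+4)!$, then every $q$-optimal design $\mathcal S$ of size $s$, for every unit-diagonal kernel matrix, satisfies $E_2(\mathcal S)^2\le1/n$.*

*(ii) If $q\le(n-4)!$, then there are a positive definite unit-diagonal matrix of order $N\le3sn^2\ln n$ and a design $\mathcal A$ of size $s$ such that $E_1(\mathcal A)^2>1/n$, while every replacement of between $1$ and $q$ points of $\mathcal A$ strictly increases $t$. For $q=s$, this design is the unique Nyström-optimal one.*

Let $W_p(s)$ be the supremum of $E_p$ over all Nyström-optimal designs of size $s$ and all unit-diagonal kernel matrices of any order. Taking $q=s$, with $n=m-4$ in (i) and $n=m+5$ in (ii), yields the following.

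**Corollary 1.** *If $m\ge36$ and $m!\le s<(m+1)!$, then*

$$\frac1{m+5}<W_1(s)^2\le W_2(s)^2\le\frac1{m-4}.$$

*In particular, $W_p(s)=(1+o(1))\sqrt{\ln\ln s/\ln s}$ for $p=1,2$.*

Part (ii) also shows that local optimality under exchanges of bounded size gives no error guarantee tending to zero with the budget.

## 3. Error guarantee through the effective dimension

For $\mathbf B\succeq\mathbf 0$ and $\gamma>0$, let $d_\gamma(\mathbf B)=\operatorname{Tr}\,\mathbf B(\mathbf B+\gamma\mathbf I)^{-1}$ be the sum of the regularized leverage scores. Since matrix inversion reverses order,

$$d_\gamma(\mathbf B_1+\mathbf B_2)=\sum_{i=1}^2\operatorname{Tr}\,\mathbf B_i(\mathbf B_1+\mathbf B_2+\gamma\mathbf I)^{-1}\le d_\gamma(\mathbf B_1)+d_\gamma(\mathbf B_2). \tag{3}$$

The next lemma is a fixed-size form of the known relation between determinantal sampling and effective dimension [12]. Appendix A derives it from the volume sampling identity [10,11].

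**Lemma 1.** *Let $k\ge1$. Suppose that every Nyström approximation of $\mathbf B\succeq\mathbf 0$ from at most $k$ columns leaves a residual trace of at least $t>0$. Then $d_\gamma(\mathbf B)\ge k$ for $\gamma=t/(k+1)$.*

An optimal design can leave a large residual eigenvalue only if giving up $k$ of its points is expensive for every $k$. This requires eigenvalues of $\mathbf T_{\mathcal S}/N$ at every scale, but those eigenvalues sum to at most one.

**Proof of Theorem 1(i).** Write $t=t(\mathcal S)$ and $\rho=\|\mathbf R_{\mathcal S}\|$, and assume $\rho>0$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\mathbf T_{\mathcal S}/N$, so that $\sum_j\theta_j=1-t$.

Fix $1\le k\le q$ and remove any $k$ points from $\mathcal S$ to obtain $\mathcal S'$. By $q$-optimality and monotonicity of the trace error, adding at most $k$ points to $\mathcal S'$ cannot bring that error below $t$. Lemma 1 therefore applies to $\mathbf R_{\mathcal S'}$ with $\gamma=t/(k+1)$.

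The difference $\mathbf R_{\mathcal S'}-\mathbf R_{\mathcal S}$ has rank at most $k$, and its $j$th eigenvalue is at most $\theta_j$. Separating the largest eigenvalue of $\mathbf R_{\mathcal S}$ gives $d_\gamma(\mathbf R_{\mathcal S})\le1+(t-\rho)/\gamma$. Thus (3) implies

$$k\le1+\frac{t-\rho}\gamma+\sum_{j=1}^k\frac{\theta_j}{\theta_j+\gamma},$$

or equivalently

$$\rho\le\frac{2t}{k+1}+\sum_{j=1}^k\frac{t\theta_j}{t+(k+1)\theta_j}. \tag{4}$$

Set $m=n+4$. Multiply (4) by $1/(k+1)$ and sum over $m\le k\le q$. The left side is at least $\rho(H_q-H_m)$, and the first terms on the right sum to at most $2/m$. An index $j\le q$ with $\theta_j>0$ contributes at most

$$\int_j^\infty\frac{t\theta_j\,dy}{y(t+y\theta_j)}=\theta_j\ln\Big(1+\frac t{j\theta_j}\Big)\le\frac1m\Big[\theta_j(m\ln m-m+1)+\frac tj\Big],$$

where the last step uses $\ln y\le\ln m-1+y/m$. Moreover,

$$m\ln m-m+1\le\ln m!\le\ln q\le H_q .$$

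These contributions therefore total at most $[(1-t)H_q+tH_q]/m=H_q/m$. It follows that $\rho(H_q-H_m)\le(H_q+2)/m$, and so

$$\frac1\rho\ge m-\frac{m(H_m+2)}{H_q+2}\ge m-\frac{m(\ln m+3)}{m\ln m-m+3}\ge m-4=n .$$

The last inequality is equivalent to $3m\ln m-7m+12\ge0$, which holds because $m\ge36$. □

## 4. Kernels on which Nyström-optimal sampling fails

### 4.1. Anchor and bulk inputs

The constructions use $s$ *anchor* inputs and $M$ *bulk* inputs. The anchors reveal $s$ directions of the feature space exactly, but nothing about one further important direction. Each bulk input sees that direction, mixed with a private component.

Let $\mathcal E$ be a real Hilbert space. Take unit vectors $\mathbf v_1,\dots,\mathbf v_s\in\mathcal E$ and vectors $\boldsymbol\psi_1,\dots,\boldsymbol\psi_M\in\mathcal E$ with

$$\sigma_x^2:=1-\|\boldsymbol\psi_x\|^2\ge\sigma^2>0.$$

Let $\mathbf K$ be the Gram matrix, in $\mathcal E\oplus\mathbb R^M$, of the anchors $(\mathbf v_i,\mathbf 0)$ and the bulk vectors $(\boldsymbol\psi_x,\sigma_x\mathbf e_x)$. It has order $N=M+s$ and unit diagonal. It is positive definite when the $\mathbf v_i$ are linearly independent.

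Denote the set of anchors by $\mathcal A$. Any design $\mathcal S$ of size $s$ consists of $s-k$ anchors and a set $\mathcal J$ of $k$ bulk inputs. Let $\mathbf Q$ project $\mathcal E$ onto the orthogonal complement of the retained $\mathbf v_i$, and put

$$\mathbf G=\mathbf I+\sum_{y\in\mathcal J}\sigma_y^{-2}\mathbf Q\boldsymbol\psi_y\boldsymbol\psi_y^T\mathbf Q,\qquad\mathbf C=\mathbf Q\mathbf G^{-1}\mathbf Q,\qquad F=\frac1M\sum_{x=1}^M\boldsymbol\psi_x^T\mathbf C\boldsymbol\psi_x. \tag{5}$$

Write $F(\mathcal S)$ for this value. For fixed $\mathcal J$, formula (5) is defined for every orthogonal projector $\mathbf Q$ and is continuous in $\mathbf Q$.

**Lemma 2.** *(a) If $F(\mathcal S)>F(\mathcal A)+s/M$, then $t(\mathcal S)>t(\mathcal A)$.*

*(b) Let $\mathbf Q$ be any orthogonal projector whose range contains unit vectors $\mathbf u_1,\dots,\mathbf u_k$ with $\langle\boldsymbol\psi_x,\mathbf u_j\rangle=\sqrt{\lambda_j}\,h_{xj}$, where the columns $(h_{xj})_x$ are mutually orthogonal sign vectors. If $|\mathcal J|=k$, then*

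$$F\ge\sum_{j=1}^k\frac{\lambda_j}{1+k\lambda_j/\sigma^2}.$$

*(c) If a unit vector $\mathbf u_0$ is orthogonal to all $\mathbf v_i$ and $\langle\boldsymbol\psi_x,\mathbf u_0\rangle^2=\lambda_0$ for all $x$, then $E_1(\mathcal A)\ge(M/N)\sqrt{\lambda_0}$.*

**Proof.** (a) The squared distance of a bulk vector $x\notin\mathcal J$ from the span of the design is

$$\sigma_x^2+\min_{\mathbf c}\Big\{\Big\|\mathbf Q\boldsymbol\psi_x-\sum_{y\in\mathcal J}c_y\mathbf Q\boldsymbol\psi_y\Big\|^2+\sum_{y\in\mathcal J}\sigma_y^2c_y^2\Big\}=\sigma_x^2+\boldsymbol\psi_x^T\mathbf C\boldsymbol\psi_x .$$

The right side is at most one for every $x$, including $x\in\mathcal J$. Hence $Nt(\mathcal S)\ge\sum_x\sigma_x^2+MF(\mathcal S)-k$, whereas $Nt(\mathcal A)=\sum_x\sigma_x^2+MF(\mathcal A)$.

(b) Let $\mathbf g_j=M^{-1}\sum_xh_{xj}\boldsymbol\psi_x$. Bessel's inequality gives $F\ge\sum_j\mathbf g_j^T\mathbf C\mathbf g_j$. By the Cauchy–Schwarz inequality,

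$$\lambda_j=\langle\mathbf Q\mathbf g_j,\mathbf u_j\rangle^2\le(\mathbf g_j^T\mathbf C\mathbf g_j)(\mathbf u_j^T\mathbf G\mathbf u_j)\le(\mathbf g_j^T\mathbf C\mathbf g_j)(1+k\lambda_j/\sigma^2).$$

(c) The inner product with $(\mathbf u_0,\mathbf 0)$ defines a function of norm at most one. It vanishes on $\mathcal A$ and has modulus $\sqrt{\lambda_0}$ on the bulk. □

The following nearly harmonic sequence keeps the sum in (b) large for all $k$ at once.

**Lemma 3.** *For real $m\ge2$, let $b_1=\ln m+2$ and $b_j=1/(j-1)$ for $j\ge2$. Then, for every $k\ge1$,*

$$\sum_{j=1}^k\frac{b_j}{1+kb_j/(m-1)}\ge\ln m .$$

**Proof.** Put $y=k/(m-1)$ and $w=\ln(1+1/y)\le\ln m$. The terms with $j\ge2$ sum to

$$\sum_{i=1}^{k-1}\frac1{i+y}\ge\ln\frac{k+y}{1+y}=\ln m-w .$$

Also,

$$y=\frac1{e^w-1}\le\frac1{w+w^2/2}=\frac1w-\frac1{w+2}\le\frac1w-\frac1{b_1}.$$

Thus the first term, $(1/b_1+y)^{-1}$, is at least $w$. □

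### 4.2. The factorial lower bound

It remains to arrange that removing *any* $k$ anchors loses the $k$ most important of their directions. To do so, the anchors are placed close together on a curve whose successive derivatives list the directions from least to most important. That coalescing points act as derivatives is familiar from flat limits of kernel matrices [15].

**Proof of Theorem 1(ii).** Take $b_1,\dots,b_q$ from Lemma 3 with $m=n$, and set

$$b_0=\ln n-\frac1n,\qquad Z=n-1+\sum_{j=0}^qb_j\le n+2+2\ln n+\ln q .$$

For $n\ge32$, we have $n(n-1)(n-2)(n-3)>e^5n^{5/2}$: this holds at $n=32$, and the ratio of the two sides increases with $n$. Together with $\ln n!\le(n+\frac12)\ln n-n+1$, it gives

$$\ln q\le\ln\,(n-4)!<(n-2)\ln n-n-4 .$$

Consequently,

$$Z<n\ln n-2. \tag{6}$$

Let $M$ be the power of two in $[sn^2\ln n,\,2sn^2\ln n)$, and let $(h_{xj})$, $0\le j\le s$, be distinct columns of a Hadamard matrix of order $M$. Let $\mathcal E$ have the orthonormal basis $\mathbf u_0,\dots,\mathbf u_s$. Put $\lambda_j=b_j/Z$ for $j\le q$ and $\lambda_j=0$ otherwise. The bulk is given by

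$$\boldsymbol\psi_x=\sum_{j=0}^s\sqrt{\lambda_j}\,h_{xj}\mathbf u_j,\qquad\sigma_x^2=\sigma^2=\frac{n-1}Z .$$

For a small $\eta>0$, the anchors are

$$\mathbf v_i=\frac{\mathbf w(i\eta)}{\|\mathbf w(i\eta)\|},\qquad\mathbf w(r)=\sum_{l=0}^{s-1}r^l\mathbf u_{s-l}.$$

By the Vandermonde determinant, they form a basis of $\operatorname{span}\{\mathbf u_1,\dots,\mathbf u_s\}$. Therefore $F(\mathcal A)=\lambda_0$.

Consider a design $\mathcal S$ that retains $s-k$ anchors, where $1\le k\le q$. Their span is also the span of the Newton divided differences of $\mathbf w$, of orders $0,\dots,s-k-1$, at the retained nodes. As $\eta\to0$, the difference of order $l$ tends to $\mathbf w^{(l)}(0)/l!=\mathbf u_{s-l}$. These limits are orthonormal, so $\mathbf Q$ tends to the projector onto $\operatorname{span}\{\mathbf u_0,\dots,\mathbf u_k\}$. Lemmas 2(b) and 3, together with (6), give

$$\lim_{\eta\to0}F(\mathcal S)\ge\frac{\ln n}Z=F(\mathcal A)+\frac1{nZ}>F(\mathcal A)+\frac sM .$$

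There are finitely many designs, so one sufficiently small $\eta>0$ works for all of them. By Lemma 2(a), each such replacement strictly increases $t$.

Finally, $(M/N)^2\ge1-2s/M$. Lemma 2(c) and (6) yield

$$nE_1(\mathcal A)^2\ge\Big(1-\frac2{n^2\ln n}\Big)\frac{n\ln n-1}Z\ge\frac{n\ln n-2}Z>1.\qquad\square$$

## 5. Scope of the lower bound

### 5.1. The Gaussian kernel

A weaker logarithmic lower bound holds for the Gaussian kernel, provided that the input dimension may grow with the budget. The proof is in Appendix B.

**Theorem 2.** *Let $\kappa(\mathbf z,\mathbf z')=\exp(-\|\mathbf z-\mathbf z'\|^2/2)$. For every sufficiently large $s$, there are $N\le3s\ln^2s$ points in $\mathbb R^N$ whose Nyström-optimal design $\mathcal A$ of size $s$ is unique and satisfies*

$$E_1(\mathcal A)\ge\frac{\ln\ln s}{3\ln s}.$$

### 5.2. Conditioning

The anchors of Section 4.2 are nearly dependent. The next theorem determines, up to logarithms, how much is gained by excluding this.

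**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $s\ge2$ and $0<\zeta\le1/2$.*

*(i) For a unit-diagonal kernel matrix, every $1$-optimal design of size $s$ with $\mathbf K_{\mathcal S\mathcal S}\succeq\zeta\mathbf I$ satisfies $E_2(\mathcal S)\le2^{1/4}(1+\zeta s)^{-1/4}$.*

*(ii) Some unit-diagonal kernel matrix has a unique Nyström-optimal design $\mathcal A$ of size $s$, with $\mathbf K_{\mathcal A\mathcal A}\succeq\zeta\mathbf I$ and*

$$E_1(\mathcal A)\ge c\,(1+\zeta s)^{-1/4}(\ln2s)^{-3/2}.$$

For $\zeta=1/s$, the interpolation matrix has condition number at most $s^2$, and the error still decays only logarithmically. Even for constant $\zeta$, the worst-case exponent is half of that in (2).

**Proof.** Part (ii) is proved in Appendix C. For (i), recall the standard one-step estimate behind adaptive column sampling [10,16]. Adding a point $x$ with $\mathbf R_{xx}>0$ lowers the trace of a residual $\mathbf R$ by $\|\mathbf R\mathbf e_x\|^2/\mathbf R_{xx}$. The average of these gains with weights proportional to $\mathbf R_{xx}$ is $\operatorname{Tr}\mathbf R^2/\operatorname{Tr}\mathbf R$, which is at least $\|\mathbf R\|^2$ by (1). Hence every design $\mathcal S'$ satisfies

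$$\min_xt(\mathcal S'\cup\{x\})\le t(\mathcal S')-E_2(\mathcal S')^4. \tag{7}$$

By block inversion, removing $i$ from $\mathcal S$ raises $t$ by

$$\frac{\|\mathbf K_{\mathcal X\mathcal S}\mathbf K_{\mathcal S\mathcal S}^{-1}\mathbf e_i\|^2}{N(\mathbf K_{\mathcal S\mathcal S}^{-1})_{ii}} .$$

Here $(\mathbf K_{\mathcal S\mathcal S}^{-1})_{ii}\ge1$, and the numerators sum to at most $\zeta^{-1}\operatorname{Tr}\mathbf T_{\mathcal S}\le N/\zeta$. Some removal therefore costs at most $1/(\zeta s)$, and it does not decrease $E_2$. Applying (7) after this removal and using $1$-optimality gives

$$E_2(\mathcal S)^4\le\min\{1,1/(\zeta s)\}\le\frac2{1+\zeta s}.\qquad\square$$

### 5.3. Other budgets and greedy selection

The matrix in Theorem 1(ii) depends on $s$, and some such dependence is unavoidable. For a fixed kernel with Nyström-optimal designs $\mathcal S_s$, summing (7) gives $\sum_sE_2(\mathcal S_s)^4\le1$. Thus fewer than $n^2$ budgets have error above $1/\sqrt n$. Theorem 1 says that any budget up to $(n-4)!$ can be one of them.

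The same summation applies to greedy minimization of $t$, which adds one point at a time. Its designs are nested, so $E_2\le s^{-1/4}$ after $s$ steps. Greedy minimization therefore has a far better worst-case guarantee than exact minimization.

**Remark 1.** The exponent $1/4$ and the order $n^2$ are both sharp. Take $M$ inputs with kernel matrix $(\mathbf 1\mathbf 1^T+\mathbf I)/2$. Add $s$ clusters of $M/s$ inputs, with kernel value one within a cluster and zero between groups, and let $M$ be large.

Sampling a new cluster lowers $t$ by $1/(2s)$. After $k$ samples in the first group, the residual kernel on its other inputs is $\mathbf I/2+\mathbf 1\mathbf 1^T/(2k+2)$. The $k$th such sample thus lowers $t$ by $1/(4k(k+1))+o(1)$ as $M\to\infty$. Every greedy or Nyström-optimal design of size at most $s$ consequently has $k<\sqrt s$. If $\mathbf a$ indicates the unsampled inputs of the first group, then

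$$E_1(\mathcal S)^2\ge\frac{\mathbf a^T(\mathbf K-\mathbf T_{\mathcal S})\mathbf a}{N^2}\ge\frac{1-o(1)}{16\sqrt s}.$$

## 6. Conclusions

For noiseless recovery of unit-norm functions with unit-diagonal kernels, exact minimization of the Nyström trace error guarantees error $1/\sqrt n$ from a budget between $(n-4)!$ and $(n+4)!$ onward, for $n\ge32$. In this generality, no sharper analysis of the criterion in [1] can give a polynomial rate. Random sampling and greedy minimization both have one, so finding a smaller trace can make the worst-case reconstruction much worse. For the Gaussian kernel in unrestricted dimension, the worst-case error lies between the orders $\ln\ln s/\ln s$ and $\sqrt{\ln\ln s/\ln s}$. Its exact order, and the case of fixed dimension, are left open.

## Appendix A. Proof of Lemma 1

The hypothesis implies $\operatorname{rank}\mathbf B>k$. Let $\pi_l$ be the $l$th elementary symmetric polynomial of the positive eigenvalues $\beta_i$ of $\mathbf B$. It is also the sum of the principal minors of order $l$.

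For $i\notin\mathcal J$, the minor indexed by $\mathcal J\cup\{i\}$ equals $\det\mathbf B_{\mathcal J\mathcal J}$ times the $i$th diagonal entry of the Nyström residual. Summing over $i$ and over $|\mathcal J|=k$ gives $(k+1)\pi_{k+1}\ge t\pi_k$. Hence $\gamma\le\pi_{k+1}/\pi_k$.

Let $\pi_l^{(i)}$ omit $\beta_i$, so that $\pi_l=\pi_l^{(i)}+\beta_i\pi_{l-1}^{(i)}$. Newton's inequalities give $\pi_{k+1}^{(i)}\pi_{k-1}^{(i)}\le(\pi_k^{(i)})^2$, and therefore $\pi_{k+1}\pi_{k-1}^{(i)}\le\pi_k\pi_k^{(i)}$. Thus $\gamma\le\pi_k^{(i)}/\pi_{k-1}^{(i)}$, and

$$d_\gamma(\mathbf B)=\sum_i\frac{\beta_i}{\beta_i+\gamma}\ge\sum_i\frac{\beta_i\pi_{k-1}^{(i)}}{\pi_k}=k.\qquad\square$$

## Appendix B. Proof of Theorem 2

Let $L=\ln s$ and $m=1+2L^2/\ln L$, and take $b_j$ from Lemma 3. Define

$$\beta_0=\frac{\ln m}{2(m-1)},\qquad\beta_j=\frac{b_j}{m-1}\quad(1\le j<s),\qquad\beta_s=1,\qquad B=\sum_{j=0}^{s-1}\beta_j .$$

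As $s\to\infty$, we have $\beta_0\sim\ln^2L/(2L^2)$ and $B\sim\ln L/(2L)$. In particular, $B^2\sim\beta_0/2$.

Let $M$ be the power of two in $[sL^2,2sL^2)$. Choose distinct Hadamard columns $(h_{xj})$, $0\le j\le s$, with $h_{xs}=1$ for all $x$. For an orthonormal basis $\mathbf u_0,\dots,\mathbf u_{s-1}$ of $\mathbb R^s$, put

$$\mathbf z_x=\sum_{j=0}^{s-1}\sqrt{\beta_j}\,h_{xj}\mathbf u_j,\qquad\mathbf p(r)=\sum_{l=1}^{s-1}r^l\mathbf u_{s-l},\qquad\mathbf a_i=\eta\,\mathbf p(i\eta).$$

The inputs in $\mathbb R^s\oplus\mathbb R^M$ are the anchors $(\mathbf a_i,\mathbf 0)$ and the bulk points $(\mathbf z_x,\sqrt{\ln2}\,\mathbf e_x)$.

Let $\mathcal E=\bigoplus_{l\ge0}(\mathbb R^s)^{\otimes l}$ and $\boldsymbol\Psi(\mathbf z)=\bigoplus_l\mathbf z^{\otimes l}/\sqrt{l!}$, so that $\langle\boldsymbol\Psi(\mathbf z),\boldsymbol\Psi(\mathbf z')\rangle=e^{\langle\mathbf z,\mathbf z'\rangle}$. Identify $\mathbb R^s$ with the degree-one summand, and set $\mathbf u_s=\boldsymbol\Psi(\mathbf 0)$. With $\alpha=e^{-B}/2$, the Gaussian kernel matrix has the form of Section 4.1, where

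$$\mathbf v_i=\frac{\boldsymbol\Psi(\mathbf a_i)}{\|\boldsymbol\Psi(\mathbf a_i)\|},\qquad\boldsymbol\psi_x=\sqrt\alpha\,\boldsymbol\Psi(\mathbf z_x),\qquad\sigma_x^2=\frac12 .$$

Moreover, $\langle\boldsymbol\psi_x,\mathbf u_j\rangle=\sqrt{\alpha\beta_j}\,h_{xj}$ for $0\le j\le s$, and every $\mathbf v_i$ is orthogonal to $\mathbf u_0$.

For fixed $s$, we have $\boldsymbol\Psi(\eta\mathbf p(r))=\mathbf u_s+\eta\mathbf p(r)+O(\eta^2)$ uniformly on $[0,1]$, and the first $s$ derivatives of the remainder are also $O(\eta^2)$. Take divided differences at any of the nodes $i\eta$. The difference of order zero tends to $\mathbf u_s$. For $1\le l<s$, the difference of order $l$, divided by $\eta$, tends to $\mathbf u_{s-l}$. Hence the span of any $s-k$ anchors tends to $\operatorname{span}\{\mathbf u_{k+1},\dots,\mathbf u_s\}$.

For large $s$, we have $B\le1$, so

$$\lim_{\eta\to0}F(\mathcal A)=\alpha(e^B-1-B+\beta_0)\le\alpha(B^2+\beta_0).$$

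For $\mathcal S\ne\mathcal A$, apply Lemmas 2(b) and 3, using $2\alpha\le1$ and $\beta_s\ge b_s/(m-1)$. This gives

$$\lim_{\eta\to0}F(\mathcal S)\ge\alpha\sum_{j=1}^k\frac{\beta_j}{1+k\beta_j}\ge\frac{\alpha\ln m}{m-1}=2\alpha\beta_0 .$$

The gap is at least $\alpha(\beta_0-B^2)\sim\ln^2L/(8L^2)$, which exceeds $L^{-2}\ge s/M$ for large $s$. By Lemma 2(a), $\mathcal A$ is the unique minimizer for small $\eta$. Lemma 2(c) then gives $E_1(\mathcal A)\ge(M/N)\sqrt{\alpha\beta_0}\sim\ln L/(2L)$. □

## Appendix C. Proof of Theorem 3(ii)

Put $L=\ln2s$, $k_0=\lceil\zeta s\rceil$ and $k_b=2^bk_0$ for $0\le b<D$, where $k_{D-1}$ is the first term that is at least $s$. Then $D=O(L)$ and $k_b<2s$.

By the existence of restricted isometries [17], after rescaling, there are matrices $\mathbf U_b\in\mathbb R^{d_b\times s}$ with $d_b=O(k_bL)$ such that

$$\tfrac1{24}\|\mathbf z\|^2\le\|\mathbf U_b\mathbf z\|^2\le\tfrac18\|\mathbf z\|^2 \tag{8}$$

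whenever $\mathbf z$ has at most $k_b$ nonzero entries. The implied constants are absolute. Splitting a vector into sparse pieces shows that $\|\mathbf U_b\|^2\le\lceil s/k_b\rceil/8\le s/(4k_b)$. Hence

$$\boldsymbol\Omega=\mathbf I+\sum_b\mathbf U_b^T\mathbf U_b\qquad\text{satisfies}\qquad\mathbf I\preceq\boldsymbol\Omega\preceq\Big(1+\frac1{2\zeta}\Big)\mathbf I\preceq\zeta^{-1}\mathbf I .$$

Let $\mathcal E=\mathbb R\mathbf u_0\oplus\mathbb R^s$, and let $\mathbf v_i$ be $\boldsymbol\Omega^{-1/2}\mathbf e_i$ normalized to unit length. Before normalization, these vectors have Gram matrix $\boldsymbol\Omega^{-1}\succeq\zeta\mathbf I$. The normalizing factors are at least one, so $\mathbf K_{\mathcal A\mathcal A}\succeq\zeta\mathbf I$.

Let $M$ be a large power of two. From distinct Hadamard columns, form $h_{x0}\in\{\pm1\}$ and $\mathbf h_x^{(b)}\in\{\pm1\}^{d_b}$. For $\delta\le1/4$ to be chosen, define

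$$\boldsymbol\psi_x=\sqrt\delta\,h_{x0}\mathbf u_0+\boldsymbol\Omega^{-1/2}\sum_b\frac{\mathbf U_b^T\mathbf h_x^{(b)}}{\sqrt{4Dd_b}} .$$

The block row $\boldsymbol\Omega^{-1/2}[\mathbf U_0^T\cdots\mathbf U_{D-1}^T]$ is a contraction, so $\|\boldsymbol\psi_x\|^2\le\delta+1/4\le1/2$ and $\sigma_x^2\ge1/2$. Orthogonality of the Hadamard columns gives

$$\boldsymbol\Sigma:=\frac1M\sum_x\boldsymbol\psi_x\boldsymbol\psi_x^T=\delta\mathbf u_0\mathbf u_0^T\ \oplus\ \boldsymbol\Omega^{-1/2}\Big(\sum_b\frac{\mathbf U_b^T\mathbf U_b}{4Dd_b}\Big)\boldsymbol\Omega^{-1/2}.$$

In particular, $F(\mathcal A)=\delta$.

Suppose that $\mathcal S$ omits a set $\mathcal I$ of $k\ge1$ anchors, and let $\mathbf I_{\mathcal I}$ contain the corresponding columns of the identity. The matrix $\mathbf V=\boldsymbol\Omega^{1/2}\mathbf I_{\mathcal I}(\boldsymbol\Omega_{\mathcal I\mathcal I})^{-1/2}$ has orthonormal columns, and $\mathbf Q=\mathbf u_0\mathbf u_0^T+\mathbf V\mathbf V^T$. Thus

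$$F(\mathcal S)=\delta\,\mathbf u_0^T\mathbf G^{-1}\mathbf u_0+\operatorname{Tr}\big(\mathbf V^T\boldsymbol\Sigma\mathbf V\;\mathbf V^T\mathbf G^{-1}\mathbf V\big). \tag{9}$$

The first term is at least $\delta/(1+2k\delta)\ge\delta-\min\{\delta,2k\delta^2\}$.

For the second term, take the least $b$ with $k_b\ge k$. By (8) and the Schur complement formula,

$$\mathbf V^T\boldsymbol\Sigma\mathbf V\succeq\frac{(\boldsymbol\Omega_{\mathcal I\mathcal I})^{-1}}{96Dd_b},\qquad\mathbf V^T\mathbf G^{-1}\mathbf V\succeq(\mathbf V^T\mathbf G\mathbf V)^{-1}.$$

Also, $\operatorname{Tr}\boldsymbol\Omega_{\mathcal I\mathcal I}\le2Dk$ and $\operatorname{Tr}(\mathbf V^T\mathbf G\mathbf V)\le2k$. For positive definite $k\times k$ matrices, the arithmetic–geometric mean inequality gives

$$\operatorname{Tr}(\mathbf X^{-1}\mathbf Y^{-1})\ge k(\det\mathbf X\det\mathbf Y)^{-1/k}\ge\frac{k^3}{\operatorname{Tr}\mathbf X\,\operatorname{Tr}\mathbf Y}.$$

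Since $k_b\le\max\{k_0,2k\}$, the second term in (9) is therefore at least

$$\frac k{384D^2d_b}\ge c_1L^{-3}\min\{1,k/k_0\}$$

for an absolute constant $0<c_1\le1$.

Choose $\delta=c_1/(4L^3\sqrt{k_0})$. Then $\min\{\delta,2k\delta^2\}\le\frac14c_1L^{-3}\min\{1,k/k_0\}$, and hence

$$F(\mathcal S)-F(\mathcal A)\ge\frac{c_1}{2L^3k_0}.$$

This bound does not depend on $M$. For large $M$, Lemma 2 shows that $\mathcal A$ is the unique minimizer and that $E_1(\mathcal A)\ge\sqrt\delta/2$. The claim follows from $k_0\le1+\zeta s$. □
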